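# On Optimal Boundary Search When Placement Errors Dominate

Claude

*Autonomous unpublished manuscript*

**Abstract:** A searcher is rewarded at a rate $k$ for the best point reached on the near side of an uncertain boundary. Each step costs one unit and misses its aim by an unobserved error. Willman analyzed this problem for small rectangular errors; the opposite regime is treated here. For bounded error densities with limits at the ends of their support, and for piecewise regular gains and compactly supported priors, the minimal regret is shown to be asymptotic to a constant times $\sqrt k$. The error law enters only through the maximum and the two end values of its density. The constant is evaluated for a class which includes every such density that vanishes at one end. For rectangular errors it is strictly smaller than this formula predicts; it is characterized and bounded, but not evaluated. For a class of smooth, light-tailed errors, with linear gain and uniform prior, the optimal return is found to within a bounded number of steps.

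## INTRODUCTION

The search processes studied here were introduced by Willman (1) as a model of mining operations. The searcher learns on which side of the boundary each step has landed, but never learns where, and so does not know how good the best point is. For rectangular errors of width $T$, Willman obtained close bounds on the optimal return among policies whose aims are at least $T$ apart. He showed that this restriction costs nothing if $2kT<1$. He left open the case of large $kT$, in which the errors matter most, and noted that his analysis depends on the rectangular law and on a linear gain.

That case is treated here with no restriction on the policies. The results concern the regret $R$, the amount by which the optimal expected return falls short of the expected gain at the boundary itself. Let the gain at $y$ be $k\gamma(y)$, let $b$ be the boundary, and let the error density have maximum $M$. Under the regularity conditions of the next section, the following are proved.

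1. As $k\to\infty$, $R/\sqrt{k/M}$ tends to $C\,E\sqrt{\gamma'(b)}$. The number $C$ depends only on the relative heights of the error density at the two ends of its support.
2. If either height is zero, then $C=2$. This covers normal, logistic, Cauchy, exponential and triangular errors. To first order, nothing is then gained by observing any results after a short pilot stage.
3. For rectangular errors, $1.67<C<2$. In Willman's problem, every asymptotically optimal policy must spend a positive fraction of its steps where it is almost sure to overshoot, and a positive fraction where it is almost sure to fall short.
4. For normal errors with standard deviation $\sigma$, linear gain, and $b$ uniform on $[0,s]$,
$$R=\log_2(s/\sigma)+2(2\pi)^{1/4}\sqrt{k\sigma}+\frac{\pi}{8}\ln (k\sigma)+O(1),$$
uniformly for $s\ge 1/M$ and $k\ge M$. A policy with a nonrandom number of steps attains this. Theorem 3 gives the corresponding formula for other smooth densities.

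Derman and Ignall (2) study a related stopping problem. Willman's report has a sequel (3), whose full text was not available for comparison. Later work on noisy comparisons is concerned with locating the boundary; see Ramdas et al. (4) for rectangular placement errors, Kipnis and Duchi (5) for smooth errors, and Gretta and Price (6) for general monotone responses. The objective here is to land near it. With smooth errors, $n$ steps locate the boundary only to order $n^{-1/2}$, whereas the best of them lands within order $n^{-1}$.

Several tools are borrowed. Poisson limits for densities with jumps are classical in estimation; see Ibragimov and Has'minskii (7). The policy in item 4 combines Willman's bisection with the procedure of Robbins and Monro (8), whose logarithmic cumulative cost was found by Lai and Robbins (9). The matching lower bound adapts the van Trees inequality, as presented by Gill and Levit (10) and applied to sequential one-bit data in Ref. 5.

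## A SEARCH PROBLEM

At each epoch $i=0,1,\dots$ the searcher either stops or selects an aim $m_i$. The step lands at $y_i=m_i+\xi_i$, and only $z_i=1\{y_i\le b\}$ is observed. The errors $\xi_i$ are independent of one another and of $b$. Stopping at epoch $N$ yields the return
$$J=k\max\big(\{0\}\cup\{\gamma(y_i): y_i\le b,\ i<N\}\big)-N .$$
A policy may be randomized. It is defined for every sequence of results and must stop with probability one.

The following are assumed throughout.

- The errors have a distribution function $F$ and a density $f$ with $M=\operatorname{ess\,sup}f<\infty$. If $\xi_-<\xi_+$ are the ends of the support, possibly infinite, then the *end heights*
$$\alpha=\lim_{x\downarrow \xi_-}f(x)/M,\qquad \beta=\lim_{x\uparrow \xi_+}f(x)/M$$
exist. The height at an infinite end is necessarily zero.
- The function $\gamma$ is nonnegative, nondecreasing and Lipschitz, and is continuously differentiable off a finite set.
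- The prior density $p$ of $b$ is bounded, has bounded support, and is continuous off a finite set.

In Willman's problem $M=1/T$, $\alpha=\beta=1$ and $\gamma(y)=y^+=\max(y,0)$. His prior is trapezoidal, with ramps of width $T$ centered at $0$ and $s_0$, so that $P(b>0)=1-T/(8s_0)$.

## ANOTHER FORMULATION

Let $\Delta$ be the distance from $b$ down to the nearest $y_i\le b$ with $i<N$. Then
$$k\gamma(b)-J=N+k[\gamma(b)-\gamma(b-\Delta)].$$
If there is no such point, then $\Delta=\infty$ and $\gamma(b-\Delta)$ is read as zero.

**Definition.** The *regret* of a policy is $E[k\gamma(b)-J]$, and $R$ is its infimum over all policies.

The optimal expected return is thus $kE\gamma(b)-R$. In all proofs the unit of length is chosen so that $M=1$. Probability and expectation given $b$ are written $P_b$ and $E_b$.

When $k$ is large, both $N$ and $1/\Delta$ turn out to be of order $\sqrt k$. On these scales the process is replaced by the following one.

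**Definition.** In the *Poisson search* of size $K$, the boundary $x$ is uniform on $[0,K]$. For each step the searcher chooses a duration $t>0$ and one of three kinds.

- A *blind step* scatters Poisson points with intensity $t$ on the line. Nothing is observed.
- A *lower step at $a$* scatters them with intensity $\alpha t$ on $(a,\infty)$. The number of new points not exceeding $x$ is observed.
- An *upper step at $a$* scatters them with intensity $\beta t$ on $(-\infty,a)$. The number of new points exceeding $x$ is observed.

A policy takes a bounded number of steps, selected adaptively from a finite list of its choice. Its loss is $\tau+\min(\Delta,K)$, where $\tau$ is the total duration and $\Delta$ is the distance from $x$ down to the nearest point. The infimum of the expected loss is $C_K$, and
$$C(\alpha,\beta)=\sup_{K>0} C_K .$$

Randomization does not lower $C_K$, since a randomized policy is a mixture of nonrandomized ones.

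## STATE ESTIMATION

Two facts limit what the searcher can know about $\Delta$. The first is a translation property. Fix the errors and the searcher's random choices. If the search with a boundary in $[u,v]$ puts no point in $(u,v]$, then it takes the same course for every other boundary in $[u,v]$.

For $0\le\theta\le1$, let $\Delta_\theta$ be the supremum of the $g$ for which $(b-\theta g,\,b+(1-\theta)g]$ contains no point. Thus $\Delta_1=\Delta$, and $\Delta_0$ is the gap above the boundary. The translation property gives
$$P_b(\Delta>g)=P_{b-(1-\theta)g}(\Delta_\theta>g). \tag{1}$$
The same identity holds in the Poisson search.

The second fact applies even to a searcher who knows $b$. Put
$$x_i=b-m_i,\qquad F_i=F(x_i),\qquad q_i=F(x_i)-F(x_i-g).$$
Then $q_i\le\min(g,F_i)$. The ratio $0/0$ is read as zero.

**LEMMA 1.** *For every policy and all $g,n>0$,*
$$P_b(\Delta>g)\ge e^{-ng}\Big[1+ng-E_b\sum_{i<N}\Big(q_i+2(1+ng)\frac{q_i^2}{F_i}\Big)\Big].$$

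*Proof.* Given $b$, the aims and the results, the errors are independent, each conditioned on its own result. The conditional probability that $\Delta>g$ is therefore
$$X=\prod_{i<N,\ z_i=1}(1-q_i/F_i).$$
Let $c=1+ng$ and $\Phi(X)=\max(0,c+\ln X)$. Then $X\ge e^{-ng}\Phi(X)$ and $\Phi(1)=c$. Multiplying an argument in $[0,1]$ by $1-v$ lowers $\Phi$ by at most
$$\min\{c,-\ln(1-v)\}\le v+2cv^2 .$$
This inequality holds because $-\ln(1-v)\le v+2v^2$ for $v\le3/4$, while $2v^2>1$ for $v>3/4$. At epoch $i$ such a multiplication occurs with probability $F_i$, with $v=q_i/F_i$. Summing the expected decrements proves the lemma. $\square$

## THE VALUE FUNCTION

**THEOREM 1.** *For fixed $f$, $p$ and $\gamma$ satisfying the standing assumptions,*
$$\lim_{k\to\infty}\frac{R}{\sqrt{k/M}}=C(\alpha,\beta)\,E\sqrt{\gamma'(b)} .$$

**THEOREM 2.**

(i) *If $1/\alpha+1/\beta\ge4$, where $1/0=\infty$, then $C(\alpha,\beta)=2$.*

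(ii) *In all cases $2\ge C(\alpha,\beta)\ge4\int_0^1\sqrt{1-v+v\ln v}\,dv>1.67$.*

(iii) *$C(1,1)<2$.*

In Willman's problem, therefore,
$$R\sim C(1,1)\Big(1-\frac{T}{8s_0}\Big)\sqrt{kT}\qquad(k\to\infty).$$

A more precise result holds for smooth densities. Let $\mathcal I=f^2/[F(1-F)]$, taken as zero where the denominator vanishes, and let $\mathcal I_0=\mathcal I(0)$.

**THEOREM 3.** *Suppose that*

(a) *$f$ is Lipschitz, attains its maximum only at $0$, and satisfies $f(x)=M(1-\kappa x^2)+O(|x|^3)$ with $\kappa>0$;*

(b) *$\mathcal I$ is bounded and integrable;*

(c) *$Ee^{\lambda|\xi_0|}<\infty$ for every $\lambda$.*

*Let $\gamma(y)=y^+$ and let $b$ be uniform on $[0,s]$. Then, for all $s\ge1/M$ and $k\ge M$,*
$$R=\log_2(Ms)+2\sqrt{k/M}+\frac{\kappa}{2\mathcal I_0}\ln(k/M)+O(1),$$
*where the bound on the last term depends only on $f$. The same formula holds for the regret of a policy which always takes $\lfloor\log_2 Ms\rfloor+\lceil\sqrt{k/M}\,\rceil$ steps.*

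The normal density satisfies (a)–(c), with $\kappa=1/(2\sigma^2)$ and $\mathcal I_0=2/(\pi\sigma^2)$. This gives item 4 of the Introduction.

## A SIMPLIFICATION

This section proves the lower bound in Theorem 1, by showing that the Poisson search can imitate any policy for the original one.

**LEMMA 2.** *Let $b$ be uniform on an interval of length $K/n$, and let $c_{K,n}$ be the infimum over policies of $E[N/n+\min(n\Delta,K)]$. Then $\liminf_{n\to\infty}c_{K,n}\ge C_K$.*

*Proof.* Translate and magnify lengths by $n$, so that the boundary is $x=nb\in[0,K]$. It suffices to consider nonrandomized policies with expected loss at most $K$, the loss from stopping at once.

Fix $H,W\ge1$ and let $n>2W$. Since $P(N>Hn)\le K/H$, stopping the policy after at most $\lfloor Hn\rfloor$ steps adds at most $K^2/H$ to its expected loss. The policy then has finitely many possible aims.

For an aim $m$, put $u(v)=F(v/n-m)$. Replace the step by a Poisson step of duration $1/n$, and report a result to the policy, as follows.

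- If $\alpha>0$ and $u(0)\le W/n$, take a lower step at $a=n(m+\xi_-)$. Report $z=1$ exactly when the count is positive.
- If $\beta>0$ and $1-u(0)\le W/n$, take an upper step at $a=n(m+\xi_+)$. Report $z=0$ exactly when the count is positive.
- Otherwise take a blind step. Report $z=1$ with probability $u(0)$, using an independent coin.

Fix $x,g\in[0,K]$, and call a point in $(x-g,x]$ a *hit*. In either search a step has three outcomes: a hit, no hit with $z=1$, and no hit with $z=0$. Record these outcomes until the first hit or termination. In the original search their probabilities are
$$\big(q,\ u(x-g),\ 1-u(x)\big),\qquad q=u(x)-u(x-g)\le g/n .$$
In a blind step, record a hit only for a point in the smaller interval $(x-nq,x]$. The probabilities for a blind step are then
$$\big(1-e^{-q},\ e^{-q}u(0),\ e^{-q}(1-u(0))\big).$$

Let $d=\sum(\sqrt{P}-\sqrt{P'})^2$, where $P$ and $P'$ are the original and Poisson probabilities and the sum is over the three outcomes. There are three cases.

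Suppose $u(0)\le W/n$. Then $u\le(W+K)/n$ on $[-K,K]$, so only the extreme lower tail of $F$ is involved. Uniformly in such $m$ and in $|v|\le K$, the definition of $\alpha$ gives
$$u(v)=\begin{cases}\alpha(v-a)^+/n+o(1/n),&\alpha>0,\\ u(0)+o(1/n),&\alpha=0.\end{cases}$$
The two probability vectors therefore differ by $o(1/n)$, and $d\le\sum|P-P'|=o(1/n)$.

The case $1-u(0)\le W/n$ is treated in the same way, using $\beta$.

In the remaining case the step is blind. The first coordinates differ by $O(n^{-2})$. The other coordinates differ by at most $2K/n$, and for them $P'\ge e^{-q}W/n$. Using $(\sqrt P-\sqrt{P'})^2\le(P-P')^2/P'$ for these two, we obtain in every case
$$d\le \bar d=\frac{8K^2}{Wn}+o(1/n).$$

The affinity $\sum\sqrt{PP'}$ of one step is $1-d/2$. By backward induction over the steps, the laws of the two complete records have affinity at least $(1-\bar d/2)^{Hn}\ge1-Hn\bar d/2$. By the Cauchy–Schwarz inequality their total variation distance is at most
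$$\delta=\sqrt{Hn\bar d}=\sqrt{8HK^2/W}+o(1).$$

Taking $g=0$ gives $E_x\tau\le E_xN/n+H\delta$. For $g>0$, the probability that the Poisson gap exceeds $g$ is at most the probability that no hit is recorded, and hence at most $P_x(n\Delta>g)+\delta$. Integrating over $g$ and $x$ gives
$$C_K\le c_{K,n}+K^2/H+(H+K)\delta .$$
Let $n$, then $W$, then $H$ tend to infinity. $\square$

Now let $I$ be a compact interval on which $p\ge p_I$ and $\gamma'\ge\gamma_I>0$, and put $n=\sqrt{k\gamma_I}$. If $[b-K/n,b]\subset I$, then
$$k\gamma(b)-J\ge n\,[N/n+\min(n\Delta,K)].$$
Cutting $I$ into cells of length $K/n$ shows that $I$ contributes at least $p_I(|I|-2K/n)\,n\,c_{K,n}$ to the regret of any policy. Over finite families of disjoint intervals, the sums $\sum p_I|I|\sqrt{\gamma_I}$ have supremum $E\sqrt{\gamma'(b)}$. Since $K$ is arbitrary,
$$\liminf_{k\to\infty} R/\sqrt k\ge C(\alpha,\beta)\,E\sqrt{\gamma'(b)}. \tag{2}$$

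## THE LIMITING CONSTANT

This section proves Theorem 2. A single blind step of duration $1$ has $E\Delta=1$, so $C\le2$.

Since $x$ is uniform on $[0,K]$, Eq. (1) gives $P(\Delta>g)\ge P(\Delta_\theta>g)-g/K$. For $B\le K$ it follows that
$$E[\tau+\min(\Delta,K)]\ge E[\tau+\min(\Delta_\theta,B)]-\frac{B^2}{2K}. \tag{3}$$
The lower bounds are obtained by estimating the right side for each fixed $x$, and then letting first $K$ and then $B$ tend to infinity.

Call a point *exposed* if it is included in an observed count, and *hidden* otherwise. The course of the search depends only on the exposed points. Given these, the hidden points still form Poisson processes.

*Proof of (i).* Let $\tau_0,\tau_-,\tau_+$ be the times spent in blind, lower and upper steps, and put
$$\lambda=\alpha\theta\tau_-+\beta(1-\theta)\tau_+,\qquad \mu=\tau_0+\alpha(1-\theta)\tau_-+\beta\theta\tau_+ .$$
The interval $(x-\theta g,\,x+(1-\theta)g]$ contains an exposed point with probability at most $gE_x\lambda$. Given the exposed points, it contains no hidden point with probability at least $e^{-g\mu}\ge e^{-g}(1+g-g\mu)$. Hence
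$$P_x(\Delta_\theta>g)\ge e^{-g}\big[1+g-gE_x\mu-g(1+g)E_x\lambda\big].$$
Integration gives
$$E_x\min(\Delta_\theta,B)\ge2-(2+B)e^{-B}-E_x(\mu+3\lambda).$$
Here
$$\mu+3\lambda=\tau_0+\alpha(1+2\theta)\tau_-+\beta(3-2\theta)\tau_+ .$$
Choose $\theta=\min\{1,(1/\alpha-1)/2\}$. If $1/\alpha+1/\beta\ge4$, all three coefficients are at most one, so $\mu+3\lambda\le\tau$. Equation (3) then gives $C\ge2$. $\square$

*Proof of (ii).* Take $\theta=1/2$ and give a point $y$ the score $2|y-x|$, so that $\Delta_{1/2}$ is the least score. In a blind step, regard the side below $x$ as exposed. Every step then has one exposed side and one hidden side.

Generate the points from two independent Poisson processes of intensity $\frac12\,dt\,dg$ in time and score. The first supplies the exposed side of the current step and the second supplies the hidden side. The actual points are obtained by restriction and independent thinning. The time $\tau$ is a stopping time for the first process together with its thinning marks.

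Let $Y_t$ be the least score in the first process up to time $t$, and let $Z_t(g)=1\{Y_t>g\}e^{-gt/2}$. Then $P_x(\Delta_{1/2}>g)\ge EZ_\tau(g)$. Given the past at time $\tau$, the mean of $Z_{\tau+u}(g)$ is $e^{-gu}Z_\tau(g)$, so that
$$EZ_\tau(g)=E\int_\tau^\infty gZ_t(g)\,dt .$$
Writing $\tau=\int_0^\tau dt$, we obtain
$$E_x[\tau+\min(\Delta_{1/2},B)]\ge\int_0^\infty E\min\Big\{1,\int_0^B gZ_t(g)\,dg\Big\}\,dt .$$

As $B\to\infty$, the inner integral increases to $4(1-V+V\ln V)/t^2$, where $V=e^{-tY_t/2}$ is uniform on $(0,1)$. Since $\int_0^\infty\min(1,c/t^2)\,dt=2\sqrt c$, the integral bound in (ii) follows.

The function $\sqrt{1-v+v\ln v}$ is convex; with $v=e^{-u}$, this reduces to $2(e^u-1-u)\ge u^2$. The midpoint rule therefore gives a lower bound. With five intervals,
$$C\ge0.8\,(0.8183+0.5820+0.3916+0.2243+0.0719)>1.67 .\qquad\square$$

*Proof of (iii).* The idea is that the sum of a lower count and an upper count has a distribution free of $x$. A large sum is then evidence of a small gap, and the search can be shortened.

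Let $\nu$ be a large integer and let $\epsilon=(8\pi\nu)^{-1/2}$. The policy has three parts.

1. Put $d_j=2^j\nu$, choose $j_0\ge0$ with $d_{j_0}\ge K$, and set $\hat x_{j_0}=0$. For $j=j_0,\dots,1$, take a lower step at $a_j=\hat x_j-2d_j$ of duration $t_j=j\sqrt\nu/d_j$. Let $\hat x_{j-1}$ be the point of $[0,K]$ nearest to $a_j+(\text{count})/t_j$.
2. Take a lower step at $\hat x_0-2\nu$ and an upper step at $\hat x_0+2\nu$, each of duration $1/4$. Put $Y=1$ if the sum of the two counts exceeds $\nu$, and $Y=-1$ otherwise.
3. Take a blind step which brings the total duration to $\tau=1-\epsilon Y$.

Only finitely many different steps can occur. Since $\sum t_j\le2/\sqrt\nu$, the last step has duration at least $1/4$ when $\nu$ is large. All estimates below are uniform in $K$ and $x$.

Let $\mathcal E$ be the event that $|\hat x_j-x|\le d_j$ for all $j$. If this inequality holds at $j$, the next count has mean at most $3j\sqrt\nu$. The inequality can then fail at $j-1$ only if the count deviates from its mean by more than $j\sqrt\nu/2$. The Chernoff bound gives $P_x(\mathcal E^c)=O(e^{-c\sqrt\nu})$ for some $c>0$. Because of the final blind step, the contributions to the expected loss from $\mathcal E^c$ and from gaps exceeding $\nu$ are $o(\epsilon^2)$.

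On $\mathcal E$, every step covers $(x-\nu,x]$, and the sum in part 2 is Poisson with mean $\nu$. Given also that no point falls in $(x-g,x]$, where $g\le\nu$, this sum is Poisson with mean $\nu-g/4$. Let $r(g)$ be the corresponding mean of $Y$. Successive conditioning gives
$$P_x(\mathcal E,\ \Delta>g)\le e^{-g}\big[\cosh\epsilon g+r(g)\sinh\epsilon g\big].$$
Therefore
$$E_x(\tau+\Delta)\le1-\epsilon r(0)+\frac{1+\epsilon r(0)}{1-\epsilon^2}-\int_0^\nu e^{-g}[r(0)-r(g)]\sinh(\epsilon g)\,dg+o(\epsilon^2).$$

The terms before the integral sum to $2+\epsilon^2+O(\epsilon^3)$. Also
$$r(0)-r(g)=2\int_{\nu-g/4}^{\nu}\frac{e^{-u}u^\nu}{\nu!}\,du\ge0,$$
and by Stirling's formula this is asymptotic to $\epsilon g$ for fixed $g$. By Fatou's lemma the subtracted integral is at least $(2-o(1))\epsilon^2$. Thus $C_K\le2-\epsilon^2+o(\epsilon^2)$ uniformly in $K$. Fixing a large $\nu$ proves (iii). $\square$

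## OPTIMAL POLICIES

Policies attaining Eq. (2) in the limit are now constructed. Fix $\epsilon\in(0,1/2)$. Choose a bounded interval $I$ on which the mean of $f$ exceeds $1-\epsilon$. Choose $\eta\in(0,\epsilon)$ so that this remains true when $I$ is shifted by at most $2\eta$.

**Stage 1.** Take $\lceil k^{1/4}\rceil$ steps with independent standard normal aims. Their locations have a distribution function $\Psi$ with a positive continuous density. In a fixed compact interval supporting the prior, let $\hat b$ be the point at which $\Psi$ is nearest to the observed frequency of $z=1$.

Let $\mathcal E$ now be the event that $|\hat b-b|\le\eta$ and that some step of this stage lands in $(b-\eta,b]$. By Hoeffding's inequality, $P_b(\mathcal E^c)=O(e^{-ck^{1/4}})$ uniformly in $b$. Define $n$ by
$$n^2=k\big(\epsilon+\text{the Lipschitz constant of }\gamma\text{ on }[\hat b-2\eta,\hat b+2\eta]\big).$$
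On $\mathcal E$ we have $k\gamma(b)-J\le N+n^2\Delta$. Moreover $n\ge\sqrt{k\epsilon}$, and by dominated convergence
$$\limsup_{\epsilon\to0}\ \limsup_{k\to\infty}\ E[n;\mathcal E]/\sqrt k\le E\sqrt{\gamma'(b)} .$$

The remaining stages take $O(n)$ steps on average whatever $b$ is, so $\mathcal E^c$ contributes $o(1)$ to the regret. It therefore suffices to bound the mean of $N/n+n\Delta$, given $b$ and an outcome of Stage 1 in $\mathcal E$.

**Stage 2.** Take $\lceil rn\rceil$ steps aimed at $\hat b-U_i$, where the $U_i$ are independent and uniform on $I$, and $r$ is specified below. Each location has density at least $1-\epsilon$ on $[b-\eta,b]$. Since $\Delta\le\eta$ already,
$$P(n\Delta>g)\le e^{-(1-\epsilon)rg}\qquad(g\ge0). \tag{4}$$

If $C(\alpha,\beta)=2$, take $r=1$ and stop. The mean of $N/n+n\Delta$ is at most $1+1/(1-\epsilon)+o(1)$, which proves Theorem 1 in this case.

Otherwise $\alpha\beta>0$ by Theorem 2(i). Take $K$ large, put $r=K^{-1/2}$, and continue.

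**Stage 3.** Start with the bracket $[l,h]=[\hat b-\eta,\hat b+\eta]$. With $d=h-l$, alternate the aims
$$l+d/3-\xi_-\qquad\text{and}\qquad h-d/3-\xi_+ .$$
A result $z=1$ from the first proves that $b\ge l+d/3$. A result $z=0$ from the second proves that $b\le h-d/3$. When either occurs, discard the excluded third and repeat, until $d\le\sqrt K/n$.

For any $b$, one of $b-(l+d/3)$ and $(h-d/3)-b$ is at least $d/6$. Each pair of steps therefore ends the round with probability at least $cd$, where $c>0$ depends only on $f$. Summing a geometric series, this stage takes $O(n/\sqrt K)$ steps on average. On $\mathcal E$ the final bracket contains $b$.

**Stage 4.** Choose $U$ uniformly on $[0,K-\sqrt K]$ and put $b_0=l-U/n$. Then $x=n(b-b_0)$ lies in $[0,K]$ and has conditional density at most $1/(K-\sqrt K)$.

Choose a Poisson policy with expected loss at most $C+\epsilon$, and a point $v$ at which $F'(v)$ exists and is at least $1-\epsilon$. Imitate a Poisson step of duration $t$ as follows.

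- For a lower step at $a$, aim $\lceil tn\rceil$ times at $b_0+a/n-\xi_-$ and count the results $z=1$.
- For an upper step at $a$, aim $\lceil tn\rceil$ times at $b_0+a/n-\xi_+$ and count the results $z=0$.
- For a blind step, aim $\lceil tn/F'(v)\rceil$ times at $b_0-v$.

For fixed $x$ and $g$, consider the joint law of the observed count and the number of points $n(y_i-b_0)$ in $(x-g,x]$. By the Poisson limit theorem it converges in total variation to its law in the Poisson step. The policy has a finite list of steps and bounded length, so bounded convergence applies to its loss integrated over $x$.

Using Eq. (4) to bound the mean of $(n\Delta-K)^+$, we find that the mean of $N/n+n\Delta$ is at most
$$\frac{K}{K-\sqrt K}\cdot\frac{C+\epsilon}{1-\epsilon}+O(K^{-1/2})+2\sqrt K\,e^{-\sqrt K/2}+o(1).$$
Let $k\to\infty$, then $K\to\infty$, then $\epsilon\to0$. Together with Eq. (2), this proves Theorem 1. $\square$

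The use of both ends of the error distribution cannot be avoided.

**COROLLARY.** *Let $\gamma(y)=y^+$ and $P(b>0)>0$. Suppose that, for some $\epsilon>0$ and all large $k$, the policy $\pi_k$ has regret at most $(2-\epsilon)P(b>0)\sqrt{k/M}$. Then there are $c,W>0$ such that, for large $k$, the expected numbers of steps with*
$$F_i\le W/\sqrt k\qquad\text{and with}\qquad 1-F_i\le W/\sqrt k$$
*are both at least $c\sqrt k$. This applies to every asymptotically optimal family of policies in Willman's problem.*

*Proof.* Let $n=\sqrt k$. The regret is at least $E[N+n\min(n\Delta,B);\,b>B/n]$. Integrate Lemma 1 over $0<g<B/n$, using $q_i\le g$ and $q_i^2/F_i\le\min(g,g^2/F_i)$. This gives
$$E_b[N+n\min(n\Delta,B)]\ge n\big[2-(2+B)e^{-B}\big]-E_b\sum_{i<N}\min\Big\{6,\frac{16}{nF_i}\Big\}.$$
Since $EN\le2n$, the steps with $F_i>W/n$ contribute at most $32n/W$ to the mean of the sum. Taking $B$ and $W$ large proves the first assertion.

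By reflection, the same inequality holds with $\Delta_0$ and $1-F_i$ in place of $\Delta$ and $F_i$. By Eq. (1) and the continuity of translation in $L^1$, replacing $\Delta$ by $\Delta_0$ changes $E[\min(n\Delta,B);\,b>B/n]$ by $o(1)$. This proves the second assertion. The last sentence follows from Theorems 1 and 2(iii). $\square$

## SMOOTH ERROR DENSITIES

This section proves Theorem 3. With $M=1$, put
$$n=\sqrt k,\quad j=\lfloor\log_2s\rfloor,\quad w=1-f,\quad \Lambda=\kappa/\mathcal I_0,\quad D=\min(\Delta,b).$$
The regret is $E[N+n^2D]$, and the assertion is that
$$R=j+2n+\Lambda\ln n+O(1).$$
The letter $A$ denotes constants depending only on $f$. By (a), $w(x)$ lies between two positive multiples of $\min(x^2,1)$.

A nonrandomized policy has at most $2^i$ possible aims at epoch $i$. For every function $\phi\ge0$, therefore,
$$E[\phi(x_i);N>i]\le\frac{2^i}{s}\int\phi,\qquad E\sum_{i<\min(N,j)}\phi(x_i)\le\int\phi . \tag{5}$$

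### The Policy

Bisect $[0,s]$ for $j$ steps, treating each result as if there were no error. Let $[l,h]$ be the final bracket. Put $m_j=l$, continue with
$$m_{j+t+1}=m_{j+t}+\frac{z_{j+t}-F(0)}{t+1},$$
and stop after $j+\lceil n\rceil$ steps in all. Write $d_t=m_{j+t}-b$ for integers $0\le t<n$.

Let $Z=2+\max\{|\xi_i|:i<j,\ |x_i|\le|\xi_i|\}$, an empty maximum being zero. Equation (5), with $\phi(x)=E[e^{\lambda|\xi_0|};|\xi_0|\ge|x|]$, shows that each exponential moment of $Z$ is bounded uniformly in $s$.

If $b$ is outside $[l,h]$, the nearer endpoint is an aim with $|x_i|\le|\xi_i|$. Since $h-l<2$, it follows that $|d_0|\le Z$. Also, either $l=0$ or $l$ is an aim whose step landed below $b$. In both cases $D\le2Z$, so $ED^2\le A$.

Fix $0<g\le n^{-3/4}$. Let $Q$ be the law under which $b$ and the bisection are unchanged, while each later step is conditioned in turn to miss $(b-g,b]$. Then
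$$P(\Delta>g)\le E_Q\prod_{t<n}(1-q_{j+t})\le E_Q\min\{1,e^{-ng+gV}\},\qquad V=\sum_{t<n}\Big(1-\frac{q_{j+t}}g\Big). \tag{6}$$

Under $Q$, the conditional mean of $z_{j+t}$ is within $g$ of $F(-d_t)$. Hence
$$S_t=\sum_{i<t}[z_{j+i}-F(-d_i)]$$
is a martingale with increments bounded by one, plus a term of size at most $gt\le t^{1/4}$. By Azuma's inequality and a union bound,
$$\Xi=1+\max_{1\le t<n}|S_t|\,t^{-3/5}$$
has uniformly bounded exponential moments of every order.

The recursion for the aims can be written
$$td_t=u_t+S_t,\qquad u_t=\sum_{i<t}\rho(d_i),\qquad \rho(d)=\int_{-d}^0w(x)\,dx .$$
The function $\rho$ is 1-Lipschitz and satisfies $|\rho(d)|\le A|d|^3$. Choose $\delta>0$ with $w\le1/4$ on $[-\delta,\delta]$. Then also $|\rho(d)|\le|d|-\frac34\min(|d|,\delta)$. It follows by induction that $|u_t|/t\le v_t$, where
$$v_1=|d_0|,\qquad v_{t+1}=v_t-\frac{\frac34\min(v_t,\delta)-\Xi t^{-2/5}}{t+1}.$$
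Here we use that the right side is nondecreasing in $v_t$. It is also nonnegative.

The terms containing $\Xi$ sum to at most $4\Xi$, so $v_t\le|d_0|+4\Xi$. Let $t_1=\lceil(8\Xi/\delta)^{5/2}\rceil$, and let $t_2$ be the first $t\ge t_1$ with $v_t\le\delta$. Summing the recursion gives
$$\tfrac34\,\delta\ln\frac{t_2+1}{t_1+1}\le|d_0|+4\Xi .$$
For $t\ge t_2$, induction gives $v_t\le\delta(t_2/t)^{2/5}$. Indeed, $\Xi t^{-2/5}$ is at most one eighth of this bound, and $1-\frac58y\le(1-y)^{2/5}$ for $0\le y\le\frac12$. Consequently
$$|d_t|\le\Theta\, t^{-2/5}\quad(1\le t<n),\qquad \Theta=\exp[A(|d_0|+\Xi)],$$
and every moment of $\Theta$ is uniformly bounded.

This bound gives $|u_t|\le A\Theta^3$. The conditional variance of $z_{j+t}$ is at most $1/\mathcal I_0+|d_t|+g$, so the martingale part of $S_t$ has variance at most $t/\mathcal I_0+At^{3/5}$. The rest of $td_t$ has root mean square at most $At^{1/4}$. Therefore
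$$E_Qd_t^2\le\frac1{\mathcal I_0t}+At^{-5/4}.$$

For $1\le t<n$ we have $g\le t^{-3/4}$, and (a) gives
$$1-\frac{q_{j+t}}g=\frac1g\int_0^gw(-d_t-v)\,dv\le\kappa d_t^2+A\Theta^3t^{-23/20}.$$
Thus $E_QV\le\Lambda\ln n+A$ and $0\le V\le A\Theta^3n^{1/5}$. In particular, $gE_QV^2\le A$ and $Q(gV>1)\le An^{-4}$. Using $e^y\le1+y+y^2$ for $0\le y\le1$ in Eq. (6), we obtain
$$P(\Delta>g)\le e^{-ng}\big[1+g(\Lambda\ln n+A)\big]+An^{-4}.$$

At $g=n^{-3/4}$ this is at most $An^{-4}$. The Cauchy–Schwarz inequality then gives $n^2E[D;\,D>n^{-3/4}]\le A$. Integrating over the smaller values of $g$ gives $n^2ED\le n+\Lambda\ln n+A$. The regret of the policy is therefore at most $j+2n+\Lambda\ln n+A$.

### The Lower Bound

It suffices to consider a nonrandomized policy with regret at most $j+An$.

First, such a policy seldom stops early. If $N\le i$, then $D>g$, or $b\le g$, or one of the first $i$ steps lands in $[b-g,b]$. By Eq. (5), the last two events have total probability at most $gr_i$, where $r_i=2^{i-j}$ for $i\le j$ and $r_{j+t}=1+t$. Markov's inequality and optimization over $g$ give
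$$P(N\le i)\le2\sqrt{r_i\,ED}.$$
Hence $E\min(N,j)\ge j-5\sqrt{ED}$. The bound on the regret then implies $E(N-j)^++\frac12n^2ED\le An$. It follows that
$$E\min(N,j)\ge j-A,\qquad E(N-j)^+\le An,\qquad P(N\le j+t)\le A\sqrt{t/n}\quad(t\ge1). \tag{7}$$

Next, integrate Lemma 1 over $0<g<b$ and average over $b$. Since $E[n(2+nb)e^{-nb}]\le3$,
$$n^2ED\ge2n-3-E\sum_{i<N}\phi(x_i),$$
where
$$\phi(x)=n^2\int_0^\infty e^{-ng}\Big[q+2(1+ng)\frac{q^2}{F(x)}\Big]dg,\qquad q=F(x)-F(x-g).$$
From $q^2/F\le q$ and $\int q\,dx=g$ we get $\int\phi\le7$. Also $q\le gf(x)+Ag^2$ and $q/\sqrt{F(x)}\le\int_{x-g}^x\sqrt{\mathcal I}\le Ag$, so that $\phi\le f+A/n$.

Use the first of these bounds, with Eq. (5), for $i<j$, and the second for $i\ge j$. With Eq. (7), this gives
$$E[N+n^2D]\ge j+2n+\sum_{t\ge0}\omega_t-A,\qquad \omega_t=E[w(x_{j+t});\,N>j+t]. \tag{8}$$

It remains to show that $\sum\omega_t\ge\Lambda\ln n-A$. Put $\Omega_t=\sum_{r<t}\omega_r$, fix $1\le t\le n$, and let $i=j+t$. Let $\Sigma$ be the derivative with respect to $b$ of the log-likelihood of the first $\min(i,N)$ results. Given $b$, it is a sum of martingale differences with conditional variances $\mathcal I(x_r)$. Since $\mathcal I\le\mathcal I_0+A\sqrt w$, Eq. (5) and the Cauchy–Schwarz inequality give
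$$E_b\Sigma=0,\qquad E\Sigma^2\le A+\mathcal I_0t+A\sqrt{t\,\Omega_t}.$$

Let $\psi$ be the continuous odd function which equals $x-c_1x^2$ on $[0,\delta_1]$ and is constant beyond $\delta_1$. For $c_1$ large and then $\delta_1$ small, (a) gives
$$\kappa\psi^2\le w,\qquad \psi'\ge1-A\sqrt w\quad\text{almost everywhere}.$$
Let $\chi(b)=\min\{1,\,2\sqrt t\,b,\,2\sqrt t\,(s-b)\}$. Then $E(1-\chi)\le t^{-1/2}$ and $E(\chi')^2\le4\sqrt t$.

For each sequence of $i$ results after which the search continues, $m_i$ is a constant and the likelihood is Lipschitz in $b$. Integrating by parts in $b$ and summing over these sequences gives
$$E[\psi'(x_i)\chi;\,N>i]=-E[\psi(x_i)(\chi\Sigma+\chi');\,N>i].$$
Apply Eq. (7) on the left and the Cauchy–Schwarz inequality on the right. Since $E_b\Sigma=0$, the result is
$$1-A\sqrt{t/n}-t^{-1/2}-A\sqrt{\omega_t}\le\sqrt{\omega_t/\kappa}\,\Big[\mathcal I_0t+A\sqrt t\,\big(1+\sqrt{\Omega_t}\big)\Big]^{1/2}.$$
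Solving for $\omega_t$ gives
$$\omega_t\ge\frac\Lambda t\Big[1-A\sqrt{t/n}-A\,\frac{1+\sqrt{\Omega_t}}{\sqrt t}\Big].$$

Let $t_0$ be the largest integer in $[1,n]$ with $\Omega_{t_0}\ge\Lambda\ln t_0$; the value $1$ always qualifies. For $t_0<t\le n$ we have $\Omega_t<\Lambda\ln t$, so the correction terms have a bounded sum over this range. Therefore
$$\sum_t\omega_t\ge\Lambda\ln t_0+\Lambda\ln(n/t_0)-A=\Lambda\ln n-A .$$
With Eq. (8), this proves Theorem 3. $\square$

## DISCUSSION

The spacing restriction of Ref. 1 changes the order of the regret when $kT$ is large. If the aims are at least $T$ apart, their rectangular landing intervals do not overlap. Then $P_b(\Delta\le g)\le g/T$, and the regret is at least of order $kT$. Without the restriction it is of order $\sqrt{kT}$.

The three terms of Theorem 3 have separate causes. The first is the cost of finding the boundary to within the size of the errors. The second balances the number of further steps against the gap which they leave. The third is the cost of learning to place the mode of the error distribution on the boundary. Under the assumptions of that theorem, the freedom to choose the stopping time from the data is worth only a bounded number of steps.

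Rectangular errors behave differently because both ends of their distribution are sharp. When only one end is used, an unusually large count can be explained by a shift of the boundary, and Eq. (1) shows that it yields no first-order advantage. When both are used, a shift raises one count and lowers the other, so their sum carries information about the gap. Bisection makes the two results equally likely. The Corollary shows that for large $kT$ a good policy must often make one of them nearly certain.

The value of $C(1,1)$ has not been found. It is identified with the value of a Poisson search and shown to lie strictly between $1.67$ and $2$, and the improvement on $2$ obtained in the proof is small. The exact region in which $C(\alpha,\beta)=2$ also remains open. Theorem 1 is a limit statement, and it does not give exactly optimal policies for moderate values of $kT$.
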